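# Exact Conditions for Finite Completability of Multi-View Data under Arbitrary Subspace Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of a matrix $\mathbf U=[\mathbf U_1|\cdots|\mathbf U_K]$ with $n$ rows whose views have low rank and whose column spaces obey an arbitrary algebraic constraint. Prescribed ranks for unions of views are one example, but no symmetry among the rows is assumed. Our main result is that randomly located entries are exactly as informative as generic measurements of the column spaces. With high probability, $\mathbf U$ is finitely completable if and only if no set of views has fewer equations than unknowns. Not a single additional sample is needed. The result covers views with order $n\log n$ useful columns, and it reaches square views when the ranks lie between $\mathrm{polylog}(n)$ and $n/\mathrm{polylog}(n)$. We also give a deterministic necessary and sufficient condition, testable in polynomial time, for shared-factor models with at most one extra entry per column. Finally, we derive guarantees for unique completability, which for wide views cost one more sample per view.

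## I. Introduction

Data are often collected in several views, each lying in a low-dimensional subspace. When these subspaces are related, the samples of one view carry information about the others. This paper determines how much.

Optimization methods complete an incoherent $n\times n$ matrix of rank $r$ from order $rn\log n$ random entries [2], [3], and have been extended to collections of matrices [4]. A second line of work asks, independently of any algorithm, when generic data have finitely many completions [5]–[8]. For one view with $r+1$ entries per column, the completable patterns are characterized in [7]. It is also shown there that $r(n-r)$ columns suffice if each has $\max\{2r,O(\log n)\}$ random entries. Ashraphijuo, Wang and Aggarwal [1] introduced the two-view problem, in which the ranks of $\mathbf U_1$, $\mathbf U_2$ and $[\mathbf U_1|\mathbf U_2]$ are given, and obtained a bound of the same type.

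Sharp thresholds are known for tensors of fixed rank [9] and for graph rigidity in fixed dimension [10]. In growing dimension $o(\sqrt n)$, the rigidity threshold is known to first order [11]. Each of these results concerns one particular, highly symmetric variety.

We allow any number of views and any algebraic relation among their column spaces, and address three problems.

- **Problem (i):** Decide whether a given pattern is finitely completable.
- **Problem (ii):** Find the exact numbers of random samples that the views need for finite completability.
- **Problem (iii):** Bound the number of further samples needed for uniqueness.

The main result is Theorem 2, on Problem (ii). It rests on a statement about a single view: on *any* fixed linear space of perturbations of its column space, the equations given by random entries have maximal rank with high probability. This space may be aligned with the coordinates in any way, so it can absorb both the model and all the samples of the other views.

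The proof for wide views combines double sampling [13] with the principle that large minimum distance forces sharp transitions [14]. For nearly square views we separate sparse from dense null vectors, as in the theory of random singular matrices [15]. We then pass from a dense closure to a complete block, a strategy used in [10], [11].

Section II states the problem. Section III gives the deterministic conditions and Section IV proves the main theorem. Section V treats uniqueness, Section VI compares sample counts, and Section VII concludes.

## II. Problem Statement and a Motivating Example

We work over $\mathbb C$. View $i$ has $m_i$ columns and rank $r_i$, where $1\le r_i<n$ and $m_i\ge r_i$. Put $M=\sum_i m_i$. A *model* is an irreducible locally closed subvariety
$$\mathcal Y\subseteq \mathrm{Gr}(r_1,n)\times\cdots\times\mathrm{Gr}(r_K,n).$$
Let $\mathcal X$ be the irreducible variety of matrices $\mathbf U$ whose tuple of column spaces $(V_1,\dots,V_K)$ lies in $\mathcal Y$. The sampled rows of column $b$ form its *mask* $\omega_b\subseteq[n]$. A *completion* is a member of $\mathcal X$ that agrees with $\mathbf U$ on all masks.

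**Assumption 1.** Every mask in view $i$ has at least $r_i$ elements.

**Assumption 2.** At a generic point of $\mathcal Y$, any $r_i$ rows of a basis matrix of $V_i$ are linearly independent.

Both assumptions hold throughout. The first is necessary for finite completability. The second holds for every component of a variety defined by ranks of unions of views, since such a component is invariant under $\mathrm{GL}_n$. It also holds for many models without symmetry, such as $V_2=\mathbf AV_1$ for a known invertible $\mathbf A$.

If $\mathcal Y$ is real and its real points are Zariski dense, our conclusions also hold for almost every real $\mathbf U$. Indeed, finiteness is decided by the rank of a Jacobian, and complex uniqueness implies real uniqueness.

The *excess* of a column $b$ in view $i$ is $e_b=|\omega_b|-r_i$. The column is *active* if $e_b>0$. Let $E_i$ be the total excess of view $i$. For $S\subseteq[K]$ put
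$$E(S)=\sum_{i\in S}E_i,\qquad \delta(S)=\dim\mathcal Y-\dim \mathrm{pr}_{[K]\setminus S}(\mathcal Y).$$
Thus $\delta(S)$ counts the unknowns left in the subspaces of $S$ once the others are known. The *counting condition* is
$$E(S)\ge\delta(S)\quad\text{for all }S\subseteq[K].\tag{1}$$
It has the same form as the Slepian–Wolf inequalities [12].

For two views with joint rank $R$, set $r_1'=R-r_2$, $r_2'=R-r_1$ and $r'=r_1+r_2-R$. Then (1) reads
$$\begin{aligned}E_1&\ge r_1'(n-r_1)+r'r_2',\qquad E_2\ge r_2'(n-r_2)+r'r_1',\\ E_1+E_2&\ge r_1'(n-r_1)+r_2'(n-r_2)+r'(n-r').\end{aligned}\tag{2}$$

**Example 1.** Let $n=3$, $r_1=R=2$ and $r_2=1$, so that $\dim\mathcal Y=3$. Observe three full columns of the first view, and one entry of the only column of the second. The total count is met.

The criterion of [1, Theorem 2] is also met. It requires every nonempty set of active columns, occupying $g_i$ rows in view $i$ and $g$ rows in all, to have size at most
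$$r_1'(g_1-r_1)^++r_2'(g_2-r_2)^++r'(g-r')^+,$$
which here equals $3$. Yet the last column ranges over a line in a known plane. That criterion is therefore not sufficient. The failure is detected by (2), which requires $E_2\ge1$.

## III. Finite Completability

### A. Geometry of the Equations

Fix a generic $\mathbf U\in\mathcal X$, and write column $b$ of view $i$ as $\mathbf V_ix_b$, where $\mathbf V_i$ is a basis matrix of $V_i$. The coordinates of the $x_b$ are algebraically independent over a field of definition of $\mathcal Y$ and the $\mathbf V_i$. One such $\mathbf U$ is generic for all patterns at once.

Consider one view and drop its index. For $G\subseteq[n]$ with $|G|\ge r$, let $Q(G)=\mathbb C^G/V|_G$, which has dimension $|G|-r$. A class $w\in\mathbb C^n/V$ *vanishes on* $G$ if its image $w|_G$ in $Q(G)$ is zero. A subspace of $\mathbb C^n/V$, or a linear map into it, vanishes on $G$ if all its elements or values do. For a subspace $W\subseteq \mathbb C^n/V$ put $g_W(G)=\dim W|_G$.

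- **Fact 1.** A class vanishing on $G$ has exactly one representative that is zero on $G$. Hence a class vanishing on $G$ and $G'$, with $|G\cap G'|\ge r$, vanishes on $G\cup G'$.
- **Fact 2.** In a matrix whose columns span the preimage of $W$, the rows in $G$ have rank $r+g_W(G)$. The terms *dependent*, *nullity*, *circuit* and *closure* refer to these rows. Every circuit has more than $r$ elements.
- **Fact 3.** A constructible $d$-dimensional family of linear subspaces, each of codimension greater than $d$, does not cover a generic point.

Let $H_i=\mathrm{Hom}(\mathbb C^{r_i},\mathbb C^n/V_i)$, and let $T\subseteq\bigoplus_iH_i$ be the tangent space of $\mathcal Y$. Let $T_S$ consist of the elements of $T$ whose components outside $S$ are zero. Define
$$\mathcal N=\{\Phi\in T:\ \Phi_ix_b\text{ vanishes on }\omega_b\text{ for every view $i$ and each of its columns }b\}.$$

**Lemma 1.** *The set of completions has dimension $\dim\mathcal N$, and $\dim\mathcal N\ge\max_S(\delta(S)-E(S))$. In particular, (1) is necessary for finite completability.*

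*Proof.* A tangent vector to $\mathcal X$ has columns $\dot{\mathbf V}_ix_b+\mathbf V_i\dot x_b$. Such a column can be made zero on $\omega_b$ exactly when $\Phi_ix_b$ vanishes there, where $\Phi_i=\dot{\mathbf V}_i \bmod V_i$. In that case $\dot x_b$ is unique. So $\mathcal N$ is the kernel of the differential of the sampling map.

By generic smoothness, the fiber has dimension $\dim\mathcal N$, and likewise $\dim T_S=\delta(S)$. Only the $E(S)$ equations of the views in $S$ constrain $T_S$. ∎

### B. Algebraic Independence in Shared-Factor Models

A *shared-factor model* is given by sets $I_1,\dots,I_K$ with union $[R]$, where $R\le n$. It consists of the tuples $V_i=\mathrm{span}\{p_k:k\in I_i\}$ with $p_1,\dots,p_R$ linearly independent. Every two-view model of [1] has this form.

In this subsection all excesses are at most one. For an active column $b$ of view $i$, put $I(b)=I_i$. Let $a_b\in\mathbb C^n$ be the vector, supported on $\omega_b$, of signed maximal minors of $[p_k|_{\omega_b}]_{k\in I(b)}$. Call a set $B$ of active columns *sparse* if
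$$|B'|+\Big|\bigcap_{b\in B'}I(b)\Big|\le\Big|\bigcup_{b\in B'}\omega_b\Big|\quad\text{for every nonempty }B'\subseteq B.\tag{3}$$
The one-view case of the next lemma is in [16].

**Lemma 2.** *For generic $p_k$, the vectors $a_b$, $b\in B$, are independent if and only if $B$ is sparse.*

*Proof.* The $a_b$ with $b\in B'$ are supported on $\bigcup_{B'}\omega_b$ and are orthogonal to all common factors. This gives necessity.

For sufficiency it is enough to find one choice of the $p_k$ that works. Take generic vectors $\alpha_b$ supported on $\omega_b$. By (3) and Hall's theorem they are independent. For nonempty $I\subseteq[R]$, let $N_I$ be the annihilator of $\{\alpha_b: b\in B,\ I\subseteq I(b)\}$. Independence gives $N_I=\sum_{k\in I}N_{\{k\}}$.

By (3), the vectors defining $N_I$ still satisfy Hall's condition after any $|I|$ coordinates are deleted. Hence $N_I$ projects onto any $|I|$ coordinates, and
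$$\dim\sum_{k\in I}N_{\{k\}}|_{\omega_b}\ge|I|\qquad\text{for }I\subseteq I(b).$$
By Rado's theorem on independent transversals [17], generic $p_k\in N_{\{k\}}$ make the vectors $p_k|_{\omega_b}$, $k\in I(b)$, independent for every $b$. For this choice each $a_b$ is a nonzero multiple of $\alpha_b$. ∎

**Theorem 1.** *Consider a shared-factor model and a pattern with all $e_b\le1$. Let $\sigma_k=|\bigcap_{i:k\in I_i}I_i|$. Almost every $\mathbf U$ is finitely completable if and only if there are disjoint sparse sets $B_1,\dots,B_R$ such that $|B_k|=n-\sigma_k$ and $k\in I(b)$ for all $b\in B_k$. This can be decided in deterministic polynomial time.*

*Proof.* Given the $V_i$, the factor $p_k$ ranges over a space of dimension $\sigma_k$. So $\dim\mathcal Y=\sum_k(n-\sigma_k)$.

Column $b$ gives the equation $\sum_{k\in I(b)}x_{bk}\,a_b^{\mathsf T}\dot p_k=0$. In the exterior product of a set of these equations, different assignments of columns to factors contribute different monomials in $x$. The set is therefore independent exactly when its columns can be assigned to factors $k\in I(b)$ so that each factor receives independent $a_b$. By Lemma 2 this means that each factor receives a sparse set, which has at most $n-\sigma_k$ members. Lemma 1 now gives the criterion.

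Condition (3) can be tested by submodular minimization over the sets containing a given column. The criterion is then an instance of matroid partition. Both tasks take polynomial time [17]. ∎

## IV. Probabilistic Guarantees for Finite Completability

From now on the sizes $|\omega_b|$ are prescribed, and the masks are independent and uniform given their sizes. Uniform sampling of entries reduces to this case by conditioning on the column counts.

Fix $0<\epsilon\le1/2$. Let $L=\lceil\log_2(M/\epsilon)\rceil$, and let $C$ be a sufficiently large absolute constant.

**Definition 1.** Consider a view with rank $r$, $m$ columns, total excess $E$, largest excess $e\ge1$ and average mask size $\ell$. It is *wide* if
$$E\ge400\,e\,nL.$$
It is *balanced* if all of the following hold:

- The average column count $\ell$ and the average row count $m\ell/n$ lie in $[(1+\epsilon)r,\ r/\epsilon]$.
- Every mask size is within $\epsilon^Cr$ of $\ell$.
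- $\epsilon^{-C}\log n\le r\le\epsilon^Cn/\log n$.

For example, $400nL$ columns with $r+1$ entries each form a wide view, whatever the rank.

Subsections A and B concern one view. Let $s\in\{r,r+1\}$ and $H=\mathrm{Hom}(\mathbb C^s,\mathbb C^n/V)$; the case $s=r+1$ is needed only in Section V. In these two subsections $T$ denotes an *arbitrary* fixed subspace of $H$. The vectors $x_b\in\mathbb C^s$ are generic over a field of definition of $V$ and $T$. We say that $\Phi\in H$ *solves* column $b$ if $\Phi x_b$ vanishes on $\omega_b$. Our aim is to show that
$$\mathcal A:T\to\bigoplus_bQ(\omega_b),\qquad\Phi\mapsto(\Phi x_b|_{\omega_b})_b$$
is injective or surjective. We use Chernoff bounds freely, including for sampling without replacement.

### A. Wide Views

**Definition 2.** For an integer $j\ge1$, a subspace $W\subseteq\mathbb C^n/V$ is *$j$-spread* if every $G$ with $|G|\ge r$ and $g_W(G)\le2j-2$ omits at least $32jn/r$ rows.

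If $W$ is $j$-spread, then taking $|G|=r$ shows that $r+2j\le n$. Moreover $\dim W\ge 2j-1$, and a generic $(2j-1)$-dimensional subspace of $W$ is again $j$-spread.

**Lemma 3.** *Let $\Psi(\theta)$ be a matrix with $n$ rows that depends linearly on $\theta\in\mathbb C^d$, and let $W_\theta$ be its column space modulo $V$. Let $\tau_1,\dots,\tau_q$ be independent uniform sets of prescribed sizes between $r$ and $r+j$. The probability that some $j$-spread $W_\theta$ makes every $\tau_b$ dependent is at most $(qn^2)^d\,8^{-jq}$.*

*Proof.* Regard each $\tau_b$ as a prefix of a random ordering of $[n]$. If it is dependent, it contains a prefix of nullity one and length $r+t_b$, where $1\le t_b\le j$. Fix one of the $j^q$ choices of $(t_b)$. Let $\alpha_b$ and $\beta_b$ be the prefixes of lengths $r+t_b$ and $r+t_b+j$. Define two events:

- $\mathcal E$: some $j$-spread $W_\theta$ gives every $\alpha_b$ nullity one.
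- $\mathcal F$: some $W_\theta$ gives every $\alpha_b$ and every $\beta_b$ nullity one.

Given $\alpha_b$'s satisfying $\mathcal E$, fix a witness $\theta$. Before each of the next $j$ rows is added, the current set has $g_{W_\theta}\le2j-2$. That row therefore raises the rank with probability at least $32j/r$. Hence
$$\Pr(\mathcal F)\ge(32j/r)^{jq}\Pr(\mathcal E).$$

Now condition on the unordered sets $\beta_b$. Each $\theta$ that gives them all nullity one determines a unique circuit in each. We bound the number of tuples of circuits that occur.

Choose one $\theta$ for each tuple, and then generic constant matrices $\mathbf R_b$ with $|\beta_b|-r-1$ columns. For the chosen $\theta$'s, the circuit in $\beta_b$ is the support of the vector of maximal minors of $[\mathbf V\,|\,\Psi(\theta)\mathbf R_b]$ on the rows $\beta_b$. These are at most $qn$ polynomials in $\theta$, each of degree less than $n$. By [18], polynomials in $d$ variables whose degrees sum to $D$ have at most $\binom{D+d}{d}$ zero patterns. So at most $(qn^2)^d$ tuples occur.

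Under $\mathcal F$, the last $j$ rows of each $\beta_b$ avoid its circuit. By Fact 2, fewer than $2j$ rows of $\beta_b$ lie outside the circuit. Hence
$$\Pr(\mathcal F)\le(qn^2)^d(2j/r)^{jq}.$$
Combine the two bounds and use $j^q\le2^{jq}$. ∎

Let $e\ge1$ be any upper bound on the excesses, and put $J=2eL$.

**Definition 3.** The masks are *regular* for $V$ if:

- **(R1)** every nonzero class whose sparsest representative has $\Delta$ nonzero entries fails to vanish on more than $64\min\{n,r\Delta\}$ masks;
- **(R2)** for each $j$, every $j$-spread $W$ satisfies $\sum_bg_W(\omega_b)\ge140\,nL\min\{j,e\}$;
- **(R3)** every $J$-spread $W$ makes fewer than $10nL$ masks dependent.

**Lemma 4.** *If $E\ge300\,enL$, the masks are regular with probability at least $1-3\cdot2^{-6L}$.*

*Proof.* There are at least $300nL$ active columns, so $n<m\le2^L$. We show that each property fails with probability at most $2^{-6L}$.

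*(R1).* Fix a class $w$ of minimum weight $\Delta$, and let $p$ be the probability that it vanishes on a random $(r+1)$-set. If $n=r+1$, then $p=0$. Otherwise draw $r+2$ distinct rows in order. For $k\le r+1$, consider the event that $w$ vanishes after the $k$th row is removed but not on all $r+2$ rows. Each such event has probability at least $p\Delta/n$. By Fact 1 these events are disjoint, and each prevents vanishing on the first $r+1$ rows. So $1-p\ge rp\Delta/n$, which gives
$$1-p\ge\tfrac12\min\{1,r\Delta/n\}.$$

We make this uniform in $w$ by a standard sample compression argument. Let $Z$ be the support of a sparsest representative. Vanishing on a mask is a linear condition on $\mathbb C^Z$. The subspace cut out by all masks on which $w$ vanishes is therefore cut out by a set $B_0$ of at most $\Delta$ of them.

For each pair $(Z,B_0)$, choose by a fixed rule a class $w'$ of minimum weight $\Delta$ in the corresponding subspace, if there is one. It is independent of the masks outside $B_0$. For the pair arising from $w$, it vanishes on every mask on which $w$ does. The expected number of other masks on which $w'$ does not vanish is at least $149L\min\{n,r\Delta\}$. The actual number falls below half of this with probability at most $2^{-18L\Delta}$. Sum over the at most $2^{2L\Delta}$ pairs and over $\Delta$.

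*(R2).* Fix $j$ and $1\le t\le\min\{j,e\}$. Let $B_t=\{b:e_b\ge t\}$, and let $\tau_b$ be a random subset of $\omega_b$ of size $r+\min\{j,e_b\}$. Put $q=\max\{10nL,\lceil|B_t|/2\rceil\}$.

Passing to a generic subspace lets us assume $\dim W=2j-1$, so Lemma 3 applies with $d\le2jn$. The probability that some $j$-spread $W$ makes $q$ of the sets $\tau_b$, $b\in B_t$, dependent is at most
$$4^q(mn^2)^{2jn}8^{-jq}\le2^{6jnL-jq}\le2^{-4nL}.$$
Exclude this event for all of the at most $n^2$ pairs $(j,t)$. Then each $B_t$ has at least $|B_t|/2-10nL$ members with $\tau_b$ independent. Summing over $t$ gives
$$\sum_bg_W(\omega_b)\ge\tfrac12\sum_b\min\{j,e_b\}-10nL\min\{j,e\}\ge\Big(\frac E{2e}-10nL\Big)\min\{j,e\}.$$

*(R3).* With $q=10nL$, Lemma 3 bounds the failure probability by $m^q(mn^2)^{2Jn}8^{-Jq}\le2^{-6L}$. ∎

**Lemma 5.** *Suppose the masks are regular.*

1. *If $\Phi\ne0$ solves all columns, then $W=\operatorname{im}\Phi$ is $J$-spread.*
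2. *If $s=r$ and an $r$-dimensional space $V'\ne V$ satisfies $(\mathbf Vx_b)|_{\omega_b}\in V'|_{\omega_b}$ for all $b$, then $W=(V+V')/V$ is $J$-spread.*

*Proof.* In both cases a candidate, $\Phi$ or $V'$, imposes at least $\sum_bg_W(\omega_b)$ independent linear conditions on $(x_b)$. Group the candidates that are not $J$-spread by the least $j$ for which they are not $j$-spread. By Fact 3, it suffices to show that each group has fewer parameters than conditions.

Let $j\ge2$. Then $W$ lies in the span of at most $2j-2$ classes and fewer than $32jn/r$ coordinate vectors. Since $s\le\min\{2r,n\}$, the candidates have at most
$$2jn+s(2j+32jn/r)\le68jn$$
parameters. As $W$ is $(j-1)$-spread and $j\le 2eL$, property (R2) gives at least $140nL\min\{j-1,e\}\ge70jn$ conditions.

Let $j=1$. Group further by the least number $\Delta<32n/r$ of rows omitted by a set on which $W$ vanishes. The candidates have at most $s\Delta\le64\min\{n,r\Delta\}$ parameters. A generic element of $W$ has minimum weight $\Delta$, so (R1) gives more conditions than this. ∎

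**Proposition 1.** *If $E\ge350\,enL$, then $\mathcal A$ is injective or surjective with probability at least $1-2^{-2L}$.*

*Proof.* Fix an active column $b$ and reveal all other masks. By Lemma 4 they are regular, except with probability $3\cdot2^{-6L}$. Let $\mathcal L$ be the space of their solutions in $T$. Choose $\mathcal L_0\subseteq\mathcal L$ of dimension $d=\min\{e_b,\dim\mathcal L\}$.

By Lemma 5, every nonzero $\Phi\in\mathcal L_0$ has $J$-spread image. Now reveal $\omega_b$ and apply Lemma 3 with $q=1$. Except with probability $n^{2e}8^{-J}\le2^{-4L}$, every such $\Phi$ maps $\mathbb C^s$ onto $Q(\omega_b)$.

Each point of $\mathbb P\mathcal L_0$ then imposes $e_b>d-1$ conditions on $x_b$. By Fact 3, none of them solves column $b$. The map $\mathcal L\to Q(\omega_b)$ therefore has rank $d$, so it is injective or surjective.

With probability at least $1-2^{-2L}$ this holds for all $b$. If the map is injective for some $b$, so is $\mathcal A$. Otherwise the image of $\mathcal A$ contains every summand $Q(\omega_b)$. ∎

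### B. Balanced Views

Here $\epsilon n\le m\le n/\epsilon$, and every excess is at least $\epsilon r/2$. The symbols $c,c_1,c_2,\dots$ denote positive numbers bounded below by fixed powers of $\epsilon$. The exponents do not depend on $C$, which is chosen last, and an unnumbered $c$ may change from line to line. An event is *likely* if it fails with probability at most $\exp(-cr)$. Polynomially many likely events are likely to hold together.

A column $b$ is *fresh* for $\mathcal L\subseteq H$ if neither $\omega_b$ nor $x_b$ was used to define $\mathcal L$. Put $W=\mathcal Lx_b$. The column lowers $\dim\mathcal L$ by $g_W(\omega_b)$. Since the generic vector $x_b$ maximizes $\dim(\mathcal Lx)|_G$, evaluating on a basis of $\mathbb C^s$ gives
$$\dim\mathcal L|_G\le s\,g_W(G),\tag{4}$$
where $\mathcal L|_G$ is the image of $\mathcal L$ in $\mathrm{Hom}(\mathbb C^s,Q(G))$. Set
$$c_1=\frac{\epsilon^2}{48},\quad c_2=\frac{c_1\epsilon}{16},\quad c_3=\frac{c_2\epsilon^2}{400},\quad c_4=\frac{c_3^2}{10},\quad h=(1-c_3)\frac r\ell.$$

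**Lemma 6.** *Suppose that no nonzero element of $\mathcal L$ vanishes on a set of at least $(1-c_1)n$ rows. Let $u\ge12s\ln n$ and $\dim\mathcal L\le c_2ru/4$. Then $u$ fresh columns leave no nonzero solution in $\mathcal L$, except with probability $2^u\exp(-c_2ru/2)$.*

*Proof.* Let $d$ be the dimension of the current solution space, and reveal the next mask row by row. While $g_W<d/s$, inequality (4) shows that the closure omits more than $c_1n$ rows. Each row after the first $r$ then raises $g_W$ with probability at least $c_1$. So the column lowers the dimension by at least $\min\{c_2r,d/s\}$, except with probability $\exp(-c_2r)$.

Outside the stated failure probability, at least $u/2$ columns succeed. At most $u/4$ of them can lower the dimension by $c_2r$. Each of the other successful columns multiplies it by at most $1-1/s$. There are at least $3s\ln n$ of these, and the initial dimension is at most $n^2$. ∎

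**Lemma 7.** *Fix at least $(1-\epsilon/16)m$ columns. It is likely that none of their nonzero solutions in $H$ vanishes on a set of at least $hn$ rows.*

*Proof.* We use the following extension rule. Suppose a solution $\Phi$ vanishes on $G$, and a row $a$ lies in $s$ masks that each meet $G$ in at least $r$ rows. Then $\Phi$ vanishes on $G\cup\{a\}$, by Fact 1 and because any $s$ of the $x_b$ form a basis.

Call the first $\lceil(1-\epsilon/8)m\rceil$ of the fixed columns the *core*. It is likely that every row has at least $(1+\epsilon/2)r$ core samples. It is also likely that, for all $t\le c_1n$, every $t\times t$ submatrix of the core has at most $\epsilon rt/4$ samples. Indeed, the mean is at most $\epsilon rt/24$, so a given submatrix fails with probability at most $2^{-\epsilon rt/4}$. Assume both properties.

Suppose a nonzero core solution vanishes on a maximal set $G$ that omits $t\le c_1n$ rows. A mask meeting $G$ in fewer than $r$ rows has more than $\epsilon r/2$ rows outside $G$. So there are fewer than $t$ such core masks, and they hold at most $\epsilon rt/4$ samples outside $G$. Some omitted row thus lies in at least $(1+\epsilon/4)r\ge s$ other masks, contradicting maximality. Hence the core solutions satisfy the first hypothesis of Lemma 6.

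Now fix $G$ of size $\lceil hn\rceil$ and $G'\supseteq G$ of size $\lceil(1+c_3)nr/\ell\rceil$. Each mask is likely to meet $G'$ in at least $r$ rows. Except with probability $\exp(-crn)$, at most $c_1\epsilon^2n/8$ core masks fail to do so, and these hold at most $c_1\epsilon rn/4$ samples. The extension rule then applies to all but $c_1n$ rows. So a core solution vanishing on $G'$ is zero.

The core solutions vanishing on $G$ therefore form a space of dimension at most $s|G'\setminus G|\le5c_3rn$. At least $\epsilon m/20$ fixed columns remain. By Lemma 6 they eliminate this space, except with probability $\exp(-crn)$. Take a union bound over the at most $2^n$ sets $G$. ∎

Call $\mathcal L$ *large* if $\dim\mathcal L|_G>2s\ell$ whenever $|G|\ge hn$. A space containing a large space is large.

**Lemma 8.** *If $\mathcal L$ is large, a fresh column with a uniform mask of size $r\le\ell'\le(1+c_3/4)\ell$ lowers its dimension by $\ell'-r$, except with probability $\exp(-c_4r)$.*

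*Proof.* By (4), the closure of at most $2\ell$ rows has fewer than $hn$ elements. Draw $j=\lfloor c_3\ell/4\rfloor$ further rows. Consider the event that the mask is dependent and every further row raises the rank. If the mask is dependent with probability $p$, this event has probability at least $p(1-h)^j$.

Given the set of all $\ell'+j$ rows, fix a circuit in it, if there is one. The event requires the last $j$ rows to avoid this circuit, which has probability at most $(1-r/(\ell'+j))^j$. Since $r/(\ell'+j)\ge h+c_3r/(2\ell)$, we get $p\le\exp(-jc_3r/(2\ell))\le\exp(-c_4r)$. ∎

**Lemma 9.** *Let $F_b\subseteq[n]$ satisfy $|F_b|\ge r$ and $\sum_b|F_b|\ge cn^2$. There are sets $G$ of rows and $B$ of columns, both of size at least $c_5n$, with two properties. First, $|F_b\cap G|\ge r$ for $b\in B$. Second, if $\Phi x_b$ vanishes on $F_b$ for all $b$, then $\Phi$ vanishes on $G$.*

*Proof.* Consider the incidence graph of the sets $F_b$. Let $\alpha$ be its number of edges divided by $(n+m)^2$. Repeatedly split a part into $Z,Z'$ whenever fewer than $\alpha|Z||Z'|$ edges cross. Less than half of the edges are lost. Some final part $G\cup B$ therefore has at least $cn$ vertices. It admits no further split, so its minimum degree is at least $c_5n$. Replace each $F_b$ by $F_b\cap G$.

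We cover $G$ by a sequence of sets $F_b$, $b\in B$, each meeting the union $A$ of its predecessors in at least $r$ rows. Start with any unused column, so that $|A|\ge c_5n$. Let $B_A$ be the columns of $B$ with at least $r$ neighbors in $A$. At least $cn|G\setminus A|$ edges join $B_A$ to $G\setminus A$, for the following reasons.

- If $|G\setminus A|\ge c_5n/2$, the cut at $A\cup B_A$ has at least $\alpha|A||G\setminus A|$ edges, and at most $rm$ of them meet $A$.
- Otherwise $B_A=B$, and the minimum degree gives the bound.

While fewer than $cn/2$ columns have been used, some unused member of $B_A$ thus covers a fraction at least $c\epsilon/2$ of $G\setminus A$. A cover takes at most $\epsilon^{-O(1)}\log n$ columns. Since $s\log n\le2\epsilon^Cn$, we can build $s$ disjoint covers.

Specialize $x_b$ to the $k$th unit vector on the $k$th cover. By Fact 1, the map $\mathrm{Hom}(\mathbb C^s,Q(G))\to\bigoplus_{b\in B}Q(F_b)$ is then injective. It is therefore injective for generic $x_b$. ∎

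**Proposition 2.** *For a balanced view, $\mathcal A$ is injective or surjective with probability at least $1-\epsilon$.*

*Proof.* If $E>\dim H$, delete random samples evenly from the columns until $E=s(n-r)$. Both average counts remain at least $(1+\epsilon/2)r$, so this only changes constants. By enlarging or shrinking $T$, we may then assume $\dim T=E$. We must show that $\mathcal A$ is nonsingular.

If it is singular, it has a kernel $\mathcal N\ne0$ and a *stress*, meaning a nonzero left null vector $(\Sigma_b)$. Here $\Sigma_b$ is supported on $\omega_b$ and orthogonal to $V$. A nonzero $\Sigma_b$ has more than $r$ nonzero entries.

*Step 1: stresses involve many columns.* Fix a set $D$ of $u=\lceil5s\ell/(\epsilon r)\rceil$ columns and a column $b\notin D$. The solutions in $T$ of the columns outside $D\cup\{b\}$ form a space of dimension greater than $2s\ell$. By Lemma 7 it is likely to be large. By Lemma 8 it is then likely to map onto $Q(\omega_b)$, which forces $\Sigma_b=0$ in every stress that is zero on $D$. Taking all $b$, such a stress exists with probability at most $\exp(-c_6r)$.

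Put $\eta=\min\{1/4,\,c_6r/(8u)\}$, which is at least a fixed power of $\epsilon$. A random $D$ avoids a given set of at most $\eta m$ columns with probability at least $\exp(-4\eta u)\ge\exp(-c_6r/2)$. Averaging over $D$ shows that a stress with at most $\eta m$ nonzero columns exists with probability at most $\exp(-c_6r/2)$.

*Step 2: the kernel vanishes on a block.* Let $F_b\supseteq\omega_b$ be the largest set on which $\mathcal Nx_b$ vanishes. Delete a uniformly chosen row $a$ from $\omega_b$. If some stress is nonzero at $(a,b)$, the deletion changes neither $\mathcal N$ nor $F_b$.

Given the reduced pattern, $a$ is uniform on at least $n/2$ rows. So for any $\beta>0$, the probability that $(a,b)$ is stressed and $|F_b|<\beta n$ is at most $2\beta$. In a stressed column, a fraction at least $\epsilon/2$ of the entries are stressed. Hence
$$\Pr(b\text{ is stressed and }|F_b|<\beta n)\le4\beta/\epsilon.$$
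Take $\beta=\eta\epsilon^2/32$. By Markov's inequality there are fewer than $\eta m/2$ such columns, except with probability $\epsilon/4$.

Outside the exceptional events so far, singularity implies $\sum_b|F_b|\ge\eta\beta mn/2$. Lemma 9 and Fact 1 then give sets $G,B$ of size at least $c_5n$ such that
$$\mathcal N\ne0\quad\text{and}\quad G\subseteq F_b\ \text{ for all }b\in B.\tag{5}$$

*Step 3: no such block exists.* Let $\mathcal Z$ be the likely event of Lemma 7 for the first $m_0=\lceil(1-\epsilon/16)m\rceil$ columns. There are at most $2^{n+m}$ pairs $(G,B)$. It suffices to show, for a fixed pair, that $\mathcal Z$ and (5) hold together with probability at most $\exp(-crn)$.

Enlarge each mask with $b\in B$ by $\lambda=\lfloor c_7r\rfloor$ random rows of $G\setminus\omega_b$. Under (5), the enlarged system still has a nonzero solution. The law of an enlarged mask has density at most $(2/c_5)^\lambda$ relative to the uniform law on sets of its size. Choose $c_7\le c_3/8$ so that this density is at most $\exp(c_4r/2)$. Lemma 8 then applies to the enlarged masks, with failure probability $\exp(-c_4r/2)$.

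Let $\zeta\le\epsilon^3/100$ be fixed below. Let $k$ be the largest index such that the first $k$ columns of the enlarged system carry at most $E-\zeta rn$ equations. The remaining columns carry between $\lambda|B|$ and $\lambda|B|+\zeta rn+2\ell$ equations. Each column carries between $\epsilon r/2$ and $2\ell$. Hence $k\ge m_0$ and $m-k\ge c_8n$, with $c_8$ independent of $\zeta$. Take $\zeta=\min\{\epsilon^3/100,\ c_2c_8/16\}$.

Let $\mathcal L_b$ be the space of solutions in $T$ of the first $b$ columns of the enlarged system. We have $\dim\mathcal L_k\ge\zeta rn>2s\ell$. On $\mathcal Z$, therefore, $\mathcal L_k$ and all earlier spaces are large.

Reveal the columns in order. Call $b$ a failure if $\mathcal L_{b-1}$ is large but column $b$ lowers the dimension by less than its excess. Except with probability
$$2^m\exp(-c_4r\zeta\epsilon n/2)\le\exp(-crn),$$
there are at most $\zeta\epsilon n$ failures. Each loses at most $2r/\epsilon$ equations, so on $\mathcal Z$ we get $\dim\mathcal L_k\le4\zeta rn$. By Lemma 6, the last $m-k$ columns eliminate $\mathcal L_k$, except with probability $\exp(-crn)$. This contradicts (5).

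The total failure probability is at most $\epsilon/4+\exp(-cr)\le\epsilon$. ∎

### C. The Exact Sampling Condition

We return to $K$ views, with $T$ the tangent space of the model.

**Theorem 2.** *Let $\mathcal Y$ be any model satisfying Assumption 2, and suppose that every view is wide or balanced. With probability at least $1-K2^K\epsilon$, the completions of almost every $\mathbf U$ form a set of dimension exactly*
$$\max_{S\subseteq[K]}\big(\delta(S)-E(S)\big).$$
*In particular, with this probability, $\mathbf U$ is finitely completable if and only if (1) holds.*

*Proof.* For $i\in S$, let $T_{S,i}$ consist of the elements of $T_S$ that solve all views in $S\setminus\{i\}$. Its projection to $H_i$ depends on neither the masks nor the coefficients of view $i$. By Propositions 1 and 2, the equations of view $i$ are injective or surjective on this projection, except with probability $\epsilon$. Assume this for all pairs $(S,i)$.

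Let $S$ be the set of views on which $\mathcal N$ has a nonzero component. For $i\in S$ we have $\mathcal N\subseteq T_{S,i}$, so injectivity fails and surjectivity holds. Thus elements of $T_S$ can give arbitrary values to the equations of view $i$ while solving all other views.

The $E(S)$ equations are consequently independent on $T_S$, and their solution space is $\mathcal N$. So $\dim\mathcal N=\delta(S)-E(S)$, which meets the lower bound of Lemma 1. ∎

The same proof gives the same dimension if the samples of view $i$ are replaced by $E_i$ generic linear forms on $H_i$. This is the sense in which random entries equal generic measurements. The next statement shows that the two regimes together cover all polynomial aspect ratios.

**Corollary 1.** *There is an absolute constant $C'$ with the following property. Let $K$ be fixed, $n\le m_i\le n^{O(1)}$, and $\log^{C'}n\le r_i\le n/\log^{C'}n$. Sample $r_im_i+E_i$ entries of view $i$ uniformly, where $r_in/\log n\le E_i\le r_in\log n$. For every model satisfying Assumption 2, with probability $1-o(1)$, finite completability is equivalent to Assumption 1 together with (1).*

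*Proof.* Take $\epsilon=\log^{-3}n$, so that $L=O(\log n)$. With probability $1-o(1)$, all column counts in view $i$ are within $\sqrt{r_i}\log^2n$ of their average. Condition on such counts, and suppose that they satisfy Assumption 1. A view with $m_i\le n\log^2n$ is balanced. Any other view is wide, because its total excess divided by its largest excess is at least $\frac12\min\{m_i,\ n\sqrt{r_i}/\log^3n\}$. ∎

**Remark 1.** Hypotheses of this kind cannot be dropped. If only the first row of a basis is unknown, then $\dim\mathcal Y=r$, but that row needs $r$ samples however large $E$ is. This explains the row count required of balanced views. For an unconstrained view of rank one with two entries per column, finiteness is connectivity of a random graph. This takes order $n\log n$ columns although $\dim\mathcal Y=n-1$, so the logarithm required of wide views is needed.

## V. Deterministic and Probabilistic Guarantees for Unique Completability

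Regularity does not refer to the model. It therefore gives a deterministic guarantee for all constraints at once, including reducible ones.

**Theorem 3.** *Let $\mathcal Y$ be any constructible set of tuples, and let $(V_i)\in\mathcal Y$ be any tuple with the independence property of Assumption 2. Suppose the masks of each view are regular for $V_i$, with excess bound $e^{(i)}$. Let $\mathcal Y_S$ be the set of tuples in $\mathcal Y$ that agree with $(V_i)$ outside $S$. If*
$$\sum_{i\in S}\big(E_i-10nL\,e^{(i)}\big)>\dim\mathcal Y_S\quad\text{for all nonempty }S,$$
*then almost every $\mathbf U$ with these column spaces has a unique completion.*

*Proof.* Consider a competing tuple that differs exactly in the views of $S\ne\emptyset$. By Lemma 5, each $(V_i+V_i')/V_i$ with $i\in S$ is $2e^{(i)}L$-spread. By (R3), such a tuple imposes more than $\dim\mathcal Y_S$ linear conditions on the coefficients. Fact 3 excludes it. Once the subspaces are known, $r_i$ entries determine each column. ∎

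For random patterns the overhead can be made much smaller. We use Connelly's comparison of tangent spaces [19]. Case (b) is modeled on Jordán's theorem that rigidity in dimension $d+1$ implies global rigidity in dimension $d$; see [11].

**Theorem 4.** *Under the hypotheses of Theorem 2, suppose that either*

- *(a) all views are wide and $E(S)\ge\delta(S)+1$ for all nonempty $S$, or*
- *(b) $E(S)\ge\delta(S)+n$ for all nonempty $S$.*

*Then, with probability at least $1-K^22^K\epsilon$, almost every $\mathbf U$ has exactly one completion.*

*Proof.* Suppose the sampling map $\pi$ is generically finite, and let $\mathcal M$ be the closure of its image. Outside a proper closed subset of $\mathcal X$, the differential of $\pi$ is an isomorphism onto the tangent space of $\mathcal M$. The image of that subset has smaller dimension, so it misses $\pi(\mathbf U)$. Every completion $\mathbf U'$ therefore satisfies
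$$\pi(T_{\mathbf U'}\mathcal X)=\pi(T_{\mathbf U}\mathcal X).\tag{6}$$
It suffices to show that the column spaces $V_i'$ of $\mathbf U'$ equal the $V_i$.

*(a)* Delete one random entry from an active column $b$. Condition (1) still holds and Proposition 1 still applies. So the reduced pattern is finitely completable, except with probability $K2^K2^{-2L}$. By a union bound, assume this for every active $b$, and assume that all views are regular.

The deleted coordinate is a linear function of the others on $\pi(T_{\mathbf U}\mathcal X)$. So some annihilator $\Sigma$ of this space has $\Sigma_b\ne0$. Varying column $b$ inside its own column space is a tangent direction, both at $\mathbf U$ and at $\mathbf U'$. By (6), $\Sigma_b$ is orthogonal to $V_i+V_i'$. Thus every active mask of view $i$ is dependent for $(V_i+V_i')/V_i$. Lemma 5 and (R3) force $V_i'=V_i$.

*(b)* Fix $i$, and append a generic coordinate $\xi_b$ to each $x_b$ of view $i$. Replace $T$ by $T\oplus(\mathbb C^n/V_i)$, where the new summand is the additional column of $\Phi_i$. Each $\dim T_S$ grows by at most $n$. The proof of Theorem 2 applies to any linear space, now with $s=r_i+1$ in view $i$. It shows that the enlarged system has only the zero solution, except with probability $K2^K\epsilon$. Assume this for all $i$. In particular, $\pi$ is generically finite.

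Let $w\in V_i'$. The matrix with columns $\xi_bw$ in view $i$, and zero elsewhere, is tangent to $\mathcal X$ at $\mathbf U'$. By (6) it has the same samples as a tangent vector at $\mathbf U$. This gives a solution $(\Phi,-w)$ of the enlarged system, so $w\in V_i$. ∎

## VI. Numerical Comparisons

We evaluate (2) for $r_1=r_2=2k$ and $R=3k$, with $k$ even and the ranks in the range of Corollary 1. Then $\dim\mathcal Y=D=3kn-5k^2$. The table lists average numbers of samples per column, with the samples divided as evenly as possible among the columns.

| | $m_1=m_2=D/2$ | $m_1=m_2=n$ |
|---|---|---|
| Sufficient according to [1] | more than $4k$ | not applicable |
| Necessary if the views are completed separately | about $2k+4/3$ | $4k-4k^2/n$ |
| Necessary and sufficient by Theorem 2 | $2k+1$ | $3.5k-2.5k^2/n$ |

The first column uses the fewest data columns allowed in [1]. There the excess per column falls from more than $2k$ to one. In both cases the total number of samples equals $\dim\mathcal X$, so removing any one sample leaves infinitely many completions. The constants in Definition 1 are not optimized, and the comparison applies for large $n$.

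## VII. Conclusions

For wide or balanced views, counting parameters decides finite completability from random entries exactly, under any algebraic constraint that leaves the column spaces in general position. Uniqueness costs at most one more sample per view when all views are wide, and at most $n$ more otherwise. For shared-factor models with at most one extra entry per column, Theorem 1 decides every individual pattern.

We have not characterized individual patterns with larger excess, nor treated views that are neither wide nor balanced. The results concern identifiability and do not give an efficient completion algorithm.
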